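# Bayesian Persuasion with Externalities: Counting Refusals

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the persuasion model of Shaki, Gan, and Kraus, in which a principal informs and coordinates agents who affect one another's utilities and may deviate in groups. Their main theorem says that optimal public, semi-private, and private policies can be computed in polynomial time when the numbers of agent types, actions, and jointly deviating agents are constant. We prove it with one linear program and two short lemmas that cover the three channels together. Each agent is labeled by the deviations it refuses, and the program records only how many agents carry each label.

For private signals we use the stability condition that appears in their private-case lemma and linear program, in which a deviating agent's partners are anonymous. Their opening definition names the partners instead. We show that this version of the private problem is NP-hard with three types, three actions, and groups of three, so the theorem cannot extend to it unless P = NP.

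## 1 Introduction

In Bayesian persuasion (Kamenica and Gentzkow 2011), a principal who observes the state of the world commits to a way of disclosing it, in order to steer the decisions of others. When several agents have *externalities*, meaning that their utilities depend on each other's actions, she must coordinate them as well as inform them.

Group deviations make this problem difficult. Two signals that recommend the same actions may be stable for different reasons, with a different member of a group objecting in each. Merging the signals can remove both objections, so it is not enough to optimize over action recommendations.

Shaki, Gan, and Kraus (2025), henceforth SGK, obtain polynomial-time algorithms when the agents fall into a constant number of *types*, have a constant number of actions, and deviate in groups of constant size $d$. They state the result once per signaling channel, as their Theorem 3.2 and the final theorems of their Sections 4 and 5. This paper gives a single short proof.

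### Contributions and Technical Novelties

- For constant $d$ and constant numbers of types and actions, we compute optimal policies for all three channels from one linear program (LP). In the public and semi-private cases, and in the private case with $d=1$, our notion of stability is equivalent to SGK's Definition 1. In the private case with $d\ge2$, it is the *anonymous* condition on which their Section 5 and their LP are built.

- We show that this distinction is necessary. If their Definition 1 is applied literally to private signals, the problem is NP-hard for every fixed $d\ge3$, even with one world, three types, and three actions. We do not settle the literal version for $d=2$.

- For completeness, we give a short proof of their companion result that all three problems are NP-hard when $d$ is part of the input.

SGK observe that recording an explanation of stability for every agent produces exponentially many signals. They therefore record one explanation per deviation, obtained from a generalization of Hall's theorem. They then prove a separate revelation principle for each channel. The private one requires three further lemmas about randomly permuted policies.

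We keep the per-agent explanations. Each has only constantly many possible values, so there are only polynomially many *histograms* of explanations. Adding up the agents' incentive constraints gives a linear constraint on the distribution of the histogram. Conversely, handing out the explanations in a randomly rotated order turns that sum back into each agent's own constraint. This needs neither Hall's theorem nor an analysis of how permuting a given policy changes beliefs. It also returns every policy, including a private one, as an explicit table of polynomial size.

### Motivating Example

The following is a variation on an example of SGK. A navigation app wants all drivers to stay on the main road, where each earns $0$. Two drivers may take a side road as a convoy. In dry weather the leader earns $3$ and the follower $-1$. In wet weather, which is equally likely, these payoffs are swapped. Any other use of the side road earns $-1$.

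Two uninformed drivers would form a convoy, since each expects $1$. If the app announces the weather, nobody agrees to follow on a dry day and nobody agrees to lead on a wet one. The recommendation is the same on both days, yet the two messages cannot be merged. What must be preserved is the list of roles that each driver turns down.

### Related Work

The closest work is SGK, and we borrow several of its ingredients. Our refusal sets are a per-agent form of their public blocking profiles. Like them, we fix one joint action for each action profile, and our rotations play the role of their lottery policies. The same authors later studied persuasion towards stable matchings, including the case of few types (Shaki, Gan, and Kraus 2025b).

Pooling signals that satisfy the same linear inequalities is the usual argument for the revelation principle (Kamenica and Gentzkow 2011; Bergemann and Morris 2016). Papadimitriou and Roughgarden (2008) use counts of players to optimize over correlated equilibria of anonymous games, and Rudov, Sandomirskiy, and Yariv (2026) study symmetric correlated equilibria through exchangeability. Symmetry also serves to shrink LPs in mechanism design (Daskalakis and Weinberg 2012) and in persuasion (Dughmi and Xu 2016). Our step is to count refusal sets along with actions, which brings group deviations within reach of these standard methods.

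## 2 The Problem

An instance has a finite set $\Omega$ of worlds with prior $\mu$, agents $N=\{1,\dots,n\}$, an action set $A$, a partition $\mathcal T$ of $N$ into types, and a bound $d$ on the size of deviating groups. We discard worlds of prior zero and write $T_i$ for the type of agent $i$.

The *profile* of a joint action $\mathbf a\in A^n$ is given by $\rho_{\mathbf a}(T,a)=|\{i\in T:a_i=a\}|$. In world $\omega$, the principal receives $u_0(\rho_{\mathbf a}\mid\omega)$ and agent $i$ receives
$$u_i(\mathbf a\mid\omega)=u_{T_i}(a_i,\rho_{\mathbf a}\mid\omega).$$
The input lists the agents and gives the prior and the utilities as tables of rational numbers.

### The Principal's Policy

A *policy* maps each world to a distribution over finitely many signals $s=(\mathbf a,\mathbf g)$. Here $\mathbf a$ is a recommended joint action and $\mathbf g=(g_i)_{i\in N}$ is a list of arbitrary messages. Agent $i$ observes

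- $s_i=(\mathbf a,\mathbf g)$ in the *public* mode,
- $s_i=(\mathbf a,g_i)$ in the *semi-private* mode, and
- $s_i=(a_i,g_i)$ in the *private* mode.

We write $\tilde\omega$, $\tilde{\mathbf a}$, and $\tilde\rho$ for the random world, recommendation, and recommended profile. The *value* of a policy is $\mathbb E[u_0(\tilde\rho\mid\tilde\omega)]$.

### Agents' Beliefs and Stability

A *deviation* from $\mathbf a$ consists of a group $C\subseteq N$ with $1\le|C|\le d$ and new actions $b_i\ne a_i$ for $i\in C$. Its *pattern* $\delta$ counts the moves it makes:
$$\delta(T,a,b)=|\{i\in C\cap T: a_i=a,\ b_i=b\}|.$$
Let $D$ be the set of all patterns, and let $\rho\oplus\delta$ be the profile obtained by making these moves in $\rho$. The *gain* of a type-$T$ agent who moves from $a$ to $b$ as part of $\delta$ is
$$\Gamma_{T,a}(\delta,b\mid\rho,\omega)=u_T(b,\rho\oplus\delta\mid\omega)-u_T(a,\rho\mid\omega).$$
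The right side may be undefined, for instance when $\delta$ moves agents that $\rho$ does not have. Our results hold for any polynomial-time rule that assigns rational values to $\Gamma$ in such cases.

**Definition 1 (Stable policy).** A signal $s=(\mathbf a,\mathbf g)$ is *unstable* if some deviation $(C,\mathbf b)$ from $\mathbf a$, with pattern $\delta$, satisfies
$$\mathbb E\big[\Gamma_{T_i,a_i}(\delta,b_i\mid\tilde\rho,\tilde\omega)\ \big|\ s_i\big]>0\quad\text{for all } i\in C. \tag{1}$$
A policy is *stable* if no signal of positive probability is unstable. It is *optimal* if it has the largest value among stable policies.

We call (1) the *anonymous* condition, because the agent evaluates a fixed pattern. SGK's blocking conditions and LPs use this comparison in all three modes. For the private mode, see condition 4 of the lemma in their Section 5.

Their Definition 1 is worded differently. It calls a signal unstable if some group $C$ with $1\le |C|\le d$ and some $\mathbf b\in A^C$ satisfy
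$$\mathbb E\big[u_i(\tilde{\mathbf a}\oplus\mathbf b\mid\tilde\omega)-u_i(\tilde{\mathbf a}\mid\tilde\omega)\ \big|\ s_i\big]>0\quad\text{for all } i\in C, \tag{2}$$
where $\tilde{\mathbf a}\oplus\mathbf b$ overwrites the actions of $C$ by $\mathbf b$. We call (2) the *named* condition.

The two conditions agree whenever the members of a group know each other's recommendations. Indeed, members with $b_i=a_i$ can then be dropped without changing the outcome, and some member remains because the gains are positive. After that, each member is certain that $\tilde{\mathbf a}\oplus\mathbf b$ has profile $\tilde\rho\oplus\delta$. This covers the public mode, the semi-private mode, and the private mode with $d=1$. Section 4 considers the remaining case.

## 3 Public, Semi-private, and Private Persuasion

We first replace signals by histograms, then characterize the distributions of histograms that stable policies produce, and finally optimize over them. All proofs are in the appendix.

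### Representing Signals by Histograms

**Definition 2 (Label).** A *label* is a triple $\ell=(T,a,R)$ consisting of a type, an action, and a *refusal set* $R\subseteq D\times A$. The set of labels is denoted $L$.

The intended meaning of $(\delta,b)\in R$ is that the agent declines to play $b$ in a deviation with pattern $\delta$.

**Definition 3 (Safe labeling).** A *labeling* gives each agent $i$ a label $\ell_i=(T_i,a_i,R_i)$ of its own type. It is *safe* if every deviation $(C,\mathbf b)$ from $(a_i)_{i\in N}$ has a member $i$ with $(\delta,b_i)\in R_i$, where $\delta$ is the pattern of the deviation. Its *histogram* is $h(\ell)=|\{i:\ell_i=\ell\}|$.

Two labelings with the same histogram $h$ differ by a permutation within types. They therefore have the same action profile, written $\rho_h$, and one is safe exactly when the other is. Let $H$ be the set of histograms of safe labelings.

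The mode enters the LP only through the *view* $v(h)$, which is the part of $h$ that the channel shows to everyone:
$$v(h)=\begin{cases}h&\text{in the public mode,}\\ \rho_h&\text{in the semi-private mode,}\\ \text{a constant}&\text{in the private mode.}\end{cases}$$

### Revelation Principle for the Three Modes

Our LP has a variable $x(\omega,h)\ge0$ for each $\omega\in\Omega$ and $h\in H$, standing for their joint probability. The objective is
$$\max\ \sum_{\omega\in\Omega}\sum_{h\in H}x(\omega,h)\,u_0(\rho_h\mid\omega). \tag{3}$$
For every world $\omega$ we require
$$\sum_{h\in H}x(\omega,h)=\mu(\omega). \tag{4}$$
For every view $c\in v(H)$, every label $\ell=(T,a,R)$, and every $(\delta,b)\in R$ we require
$$\sum_{\omega\in\Omega}\ \sum_{h\in H:\,v(h)=c}x(\omega,h)\,h(\ell)\,\Gamma_{T,a}(\delta,b\mid\rho_h,\omega)\le0. \tag{5}$$

In words, the agents labeled $\ell$ do not gain *in total* from a move that $\ell$ refuses. The next two lemmas, valid in each mode, show that these totals are all that matters.

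**Lemma 3.1.** *For every stable policy, the LP has a feasible solution whose objective equals the value of the policy.*

**Lemma 3.2.** *For every feasible solution $x$, there is a stable policy whose value equals the objective at $x$ and whose messages $g_i$ are labels.*

### Computing an Optimal Policy

The number of labels does not depend on $n$ or $\Omega$. Solving the LP therefore gives SGK's theorem.

**Theorem 3.3.** *Fix $d$, $|\mathcal T|$, and $|A|$. In each of the three modes, one can compute in polynomial time an explicit optimal policy under condition (1), or determine that no stable policy exists. The same holds under condition (2) in the public and semi-private modes, and in the private mode with $d=1$.*

**Time Complexity.** Two further results complete the picture, and neither is used in proving Theorem 3.3. First, most histograms can be left out. Call $h$ *lean* if, for each $T$ and $a$, at most one label of the form $(T,a,R)$ has count greater than $d$.

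**Proposition 3.4.** *Restricting the LP to lean histograms changes neither its feasibility nor its optimum. Each profile has at most $(d+2)^{|L|}$ lean histograms.*

Thus, for fixed $d$, $|\mathcal T|$, and $|A|$, the number of variables can be made linear in the size of the table for $u_0$, although the constant is very large.

Second, as SGK show in their Theorem 3.3, the bound on $d$ cannot be removed unless P = NP.

**Theorem 3.5.** *If $d$ is part of the input, deciding whether a stable policy of value $1$ exists is NP-hard. This holds in each mode, under either (1) or (2), with one type and three actions.*

## 4 Private Persuasion with Named Partners

Under (2), a privately informed agent may be willing to deviate with one partner but not with another of the same type, because it holds different beliefs about their recommendations. A histogram does not record such beliefs, and they are rich enough to encode a hard problem.

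**Theorem 4.1.** *Fix $d\ge3$. In the private mode under condition (2), deciding whether a stable policy of value $1$ exists is NP-hard, even with one world, three types, three actions, and principal utilities in $\{0,1\}$.*

Hence, unless P = NP, no polynomial-time algorithm returns an optimal policy together with its value in this setting. SGK's private theorem should therefore be read with condition (1), as in their LP. The reduction also shows that randomly permuting agents within types can destroy stability under (2).

## 5 Conclusion

With constant numbers of types, actions, and jointly deviating agents, optimal persuasion under the anonymous condition is a polynomial-size LP over histograms of refusals. The three channels differ only in which histograms are summed together in a constraint. Naming the partners changes nothing in the public and semi-private modes, but makes the private mode NP-hard for groups of three. The named private problem for pairs is left open.

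## References

Bergemann, D., and Morris, S. 2016. Information design, Bayesian persuasion, and Bayes correlated equilibrium. *American Economic Review* 106(5): 586–591.

Daskalakis, C., and Weinberg, S. M. 2012. Symmetries and optimal multi-dimensional mechanism design. In *Proceedings of EC*.

Dughmi, S., and Xu, H. 2016. Algorithmic Bayesian persuasion. In *Proceedings of STOC*. arXiv:1503.05988.

Garey, M. R., and Johnson, D. S. 1979. *Computers and Intractability*. W. H. Freeman.

Kamenica, E., and Gentzkow, M. 2011. Bayesian persuasion. *American Economic Review* 101(6): 2590–2615.

Khachiyan, L. G. 1979. A polynomial algorithm in linear programming. *Soviet Mathematics Doklady* 20: 191–194.

Papadimitriou, C. H., and Roughgarden, T. 2008. Computing correlated equilibria in multi-player games. *Journal of the ACM* 55(3): Article 14.

Rudov, K., Sandomirskiy, F., and Yariv, L. 2026. Extreme equilibria: The benefits of correlation. arXiv:2604.27258.

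Shaki, J., Gan, J., and Kraus, S. 2025. Bayesian persuasion with externalities: Exploiting agent types. In *Proceedings of AAAI*. arXiv:2412.12859.

Shaki, J., Gan, J., and Kraus, S. 2025b. Persuading stable matching. arXiv:2511.04846.

## A Omitted Proofs

### A.1 Proofs in Section 3: The Main Theorem

**Proof of Lemma 3.1.** Run the given policy. Give agent $i$ the label $\ell_i=(T_i,a_i,R_i)$, where $a_i$ is its recommendation and
$$R_i=\big\{(\delta,b)\in D\times A:\ \mathbb E[\Gamma_{T_i,a_i}(\delta,b\mid\tilde\rho,\tilde\omega)\mid s_i]\le0\big\}.$$
Stability says exactly that this labeling is safe, so its histogram $\tilde h$ lies in $H$. Let $x$ be the distribution of $(\tilde\omega,\tilde h)$. Then (4) holds. Since $\rho_{\tilde h}=\tilde\rho$, the objective (3) is the value of the policy.

To check (5), fix $c$, $\ell=(T,a,R)$, and $(\delta,b)\in R$. Put $G=\Gamma_{T,a}(\delta,b\mid\tilde\rho,\tilde\omega)$ and
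$$E_i=\{\ell_i=\ell\ \text{ and }\ v(\tilde h)=c\}.$$
The observation $s_i$ determines $\ell_i$. It also determines $v(\tilde h)$, because a public observation determines every label, a semi-private one contains the joint action, and the private view is constant. So $E_i$ is determined by $s_i$. On $E_i$ we have $\mathbb E[G\mid s_i]\le0$, by the definition of $R_i$. Hence $\mathbb E[\mathbf 1_{E_i}G]\le0$. Summing over all agents gives
$$\mathbb E\big[\mathbf 1\{v(\tilde h)=c\}\,\tilde h(\ell)\,G\big]\le0,$$
which is (5). ∎

**Proof of Lemma 3.2.** For each profile $\rho$, fix a joint action $\mathbf a^\rho$ with that profile. For each $h\in H$, fix a labeling with histogram $h$ and joint action $\mathbf a^{\rho_h}$. Divide the agents into *blocks*. In the private mode, the blocks are the types. In the other modes, two agents share a block if they have the same type and the same action in $\mathbf a^{\rho_h}$.

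In world $\omega$, the policy does the following.

1. Draw $h$ with probability $x(\omega,h)/\mu(\omega)$ and take its fixed labeling.
2. In each block, rotate the labels by an independent, uniformly random cyclic shift.
3. Let $g_i$ be the label that agent $i$ now holds, and let $a_i$ be the action in that label.

*Validity and value.* Step 1 is a valid draw by (4). Rotations preserve the histogram, so the value of the policy is (3).

*Stability.* Fix a signal of positive probability and an agent $i$. Let $\ell=(T,a,R)$ be the agent's label, and let $c$ be the view of the signal's histogram. We claim that the agent's posterior on pairs $(\omega,h)$ satisfies
$$\mathbb P(\omega,h\mid s_i)\ \propto\ \mathbf 1\{v(h)=c\}\;x(\omega,h)\,h(\ell). \tag{6}$$

In the public mode, $s_i$ reveals that $h=c$, and given $h$ the shifts are independent of $\omega$. The factor $h(\ell)$ is then a positive constant, so (6) holds.

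In the other two modes, the agent observes $s_i$ exactly when $v(h)=c$ and it receives $\ell$. (In the semi-private mode, this is because rotations leave the joint action $\mathbf a^{\rho_h}$ unchanged.) For all $h$ with $v(h)=c$, the agent lies in the same block $B$, and $B$ holds all $h(\ell)$ copies of $\ell$. Given $\omega$ and such an $h$, the agent therefore receives $\ell$ with probability $h(\ell)/|B|$. Bayes' rule gives (6).

By (5) and (6), we have $\mathbb E[\Gamma_{T,a}(\delta,b\mid\tilde\rho,\tilde\omega)\mid s_i]\le0$ for every $(\delta,b)\in R$. So no agent expects to gain from a move that its label refuses. The labeling is safe, so every deviation has a member for whom (1) fails. ∎

**Proof of Theorem 3.3.** By the two lemmas, a stable policy exists exactly when the LP is feasible. In that case the LP attains its maximum, since its feasible region is compact, and Lemma 3.2 turns a maximizer into an optimal policy.

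Both $|D|\le(d+1)^{|\mathcal T||A|^2}$ and $|L|=|\mathcal T||A|\,2^{|D||A|}$ are bounded by constants. There are at most $(n+1)^{|L|}$ histograms. To test whether one lies in $H$, take any labeling with that histogram and try each of its at most $(n|A|)^d$ deviations. So the LP can be written down in polynomial time. A rational LP can be solved exactly, or found infeasible, in polynomial time (Khachiyan 1979).

The policy of Lemma 3.2 uses at most $n^{|\mathcal T||A|}$ equally likely combinations of shifts for each histogram, so it can be listed in polynomial time. The statement about (2) follows from the equivalence in Section 2. ∎

### A.2 Proofs in Section 3: Time Complexity

**Proof of Proposition 3.4.** A lean histogram is determined by its profile and the numbers $\min(h(\ell),d+1)$, which gives the count. It remains to move any feasible solution onto lean histograms without changing its objective.

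In the public mode, apply Lemma 3.2 and then the construction of Lemma 3.1. All agents have the same posterior, so agents with the same type and action receive the same label. Only lean histograms occur.

For the other modes, note that safety depends only on the numbers $\min(h(\ell),d)$, since a deviation involves at most $d$ agents. If $h\in H$ is not lean, then two labels with the same type and action have counts $d+p$ and $d+q$ with $p,q>0$. Obtain $h'$ and $h''$ by changing these counts to $(d+p+q,\,d)$ and $(d,\,d+p+q)$, respectively. Both lie in $H$, both have the same profile and view as $h$, and
$$h=\tfrac{p}{p+q}\,h'+\tfrac{q}{p+q}\,h''.$$
Transferring each $x(\omega,h)$ to $h'$ and $h''$ in these proportions preserves (3), (4), and (5). Both new histograms have fewer counts above $d$. Treating the histograms in decreasing order of the number of such counts leaves only lean ones. ∎

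**Proof of Theorem 3.5.** We reduce from Set Splitting, which is NP-complete (Garey and Johnson 1979). Given a family $\mathcal F$ of subsets of a finite nonempty set $V$, it asks for a map $\chi:V\to\{\pm1\}$ that takes both values on every $F\in\mathcal F$. As in SGK's reduction from Vertex Cover, the number of deviating agents will select a constraint on beliefs.

Let $\Omega=V\times\{\pm1\}$, with the uniform prior. A *test* is a pair $(f,f')$ of functions on $\Omega$, and a belief *passes* it if $\mathbb Ef\le0$ or $\mathbb Ef'\le0$. We use the following tests:

- for each $e\in V$, the indicator functions of the worlds $(e,+1)$ and $(e,-1)$;
- for each $F\in\mathcal F$ and each sign $\epsilon$, the pair with $f=f'=1-|V|\cdot\mathbf 1_{F\times\{\epsilon\}}$.

Number the tests $(f_t,f'_t)$ for $t=1,\dots,M$. Take $n=d=M^2+1$ agents of one type, with actions $\{0,1,2\}$. If exactly one agent plays $1$ and exactly $t\in\{1,\dots,M\}$ agents play $2$, the former gets $f_t(\omega)$ and each of the latter gets $f'_t(\omega)$. All other agent utilities are $0$. The principal gets $1$ if everyone plays $0$, and $0$ otherwise.

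The tables have polynomial size. A policy has value $1$ exactly when it always recommends $0$ to everyone. For such a policy all recommendations are known, so (1) and (2) agree.

Suppose that $\chi$ splits $\mathcal F$. In world $(e,\epsilon)$, recommend $0$ and send everyone the message $\epsilon\chi(e)$. The common posterior is uniform on the graph of $\chi$ or of $-\chi$, so it passes every test. A profitable deviation would need $\mathbb Ef_t>0$ and $\mathbb Ef'_t>0$ for some $t$. Hence the policy is stable.

Conversely, fix a positive-probability signal of a stable policy of value $1$. At most $t$ agents have beliefs that fail test $t$, since any $t+1$ of them could deviate profitably. As $\sum_{t=1}^M t<n$, some agent's belief passes every test. By the first family of tests, its support lies in the graph of some $\chi:V\to\{\pm1\}$. By the second, its support meets every $F\times\{\epsilon\}$. So $\chi$ splits $\mathcal F$. ∎

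### A.3 Proofs in Section 4

**Proof of Theorem 4.1.** We reduce from Exact Cover by 3-Sets, which is NP-complete (Garey and Johnson 1979). Given three-element sets $Q_1,\dots,Q_q\subseteq\{0,\dots,3m-1\}$, it asks whether $m$ of them partition the ground set. Define
$$w(y)=m\sum_{e\in Q_y}(m+1)^e-\sum_{e=0}^{3m-1}(m+1)^e\qquad(y=1,\dots,q),$$
and let $w=0$ at all other arguments.

Take any $y_1,\dots,y_m\in\{1,\dots,q\}$, with repetitions allowed. Each element lies in at most $m$ of the sets $Q_{y_j}$. By uniqueness of expansions in base $m+1$, these sets form an exact cover if and only if $\sum_j w(y_j)=0$.

*The instance.* There is one world, and the actions are $\{0,1,2\}$. The three types are a single *observer*, $m$ *selectors*, and $2q$ *counters*. Call a joint action *good* if exactly one selector $J$ plays $1$, a set $S$ of counters of positive even size plays $1$, and everyone else plays $0$. The principal gets $1$ at good joint actions and $0$ at all others.

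Let $r_a$ and $t_a$ be the numbers of selectors and counters playing $a$. The table gives the agents' utilities, with square brackets denoting indicators. All unlisted utilities are $0$. The instance has polynomial size.

| Observer's action | $(r_2,t_2)$ | Observer | Selector playing $2$ | Counter playing $2$ |
|---|---|---|---|---|
| $1$ | $(0,0)$ | $w(t_1/2)$ | | |
| $2$ | $(0,0)$ | $-w(t_1/2)$ | | |
| $1$ | $(1,0)$ | $m[r_1=0]-1$ | $1$ | |
| $1$ | $(1,1)$ | $[r_1=0\text{ and }t_1\text{ even}]$ | $[r_1=0]$ | $[t_1\text{ odd}]$ |

*Stability.* A policy has value $1$ exactly when it recommends only good joint actions, at which every agent gets $0$. For such a policy, a group satisfying (2) must contain the observer, and all its other members must switch to $2$. Its move therefore matches one row of the table.

After selector $j$ switches to $2$, we have $r_1=0$ exactly when $J=j$. After counter $k$ switches to $2$, the number $t_1$ is odd exactly when $k\in S$. From their own recommendations, $j$ knows whether $J=j$ and $k$ knows whether $k\in S$. In the last row, then, both gain precisely at the signals with $J=j$ and $k\in S$. The observer gains precisely when it assigns positive probability to the event that $J=j$ and $k\notin S$.

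Consequently, the policy is stable if and only if the following hold for every positive-probability observation $z$ of the observer:

- (a) $\mathbb E[w(|S|/2)\mid z]=0$, from the first two rows.
- (b) $\mathbb P(J=j\mid z)\le1/m$ for every selector $j$, from the third row.
- (c) For every selector $j$ and counter $k$, at least one of $\mathbb P(J=j,\,k\in S\mid z)$ and $\mathbb P(J=j,\,k\notin S\mid z)$ is zero, from the last row.

*Correctness.* Suppose that a stable policy of value $1$ exists, and condition on any such $z$. By (b), $J$ is uniform on the $m$ selectors. By (c), the event $J=j$ forces $S$ to be a single set $S_j$. By (a), $\sum_j w(|S_j|/2)=0$. So the indices $|S_j|/2$ give an exact cover.

Conversely, let $y_1,\dots,y_m$ give an exact cover. Draw $J$ uniformly, let $S$ consist of the first $2y_J$ counters, and send only the resulting recommendations. The observer learns nothing, so (a), (b), and (c) hold. This policy is stable and has value $1$. ∎

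When $m\ge2$, some $y_j$ in an exact cover is less than $q$. Uniformly permuting the counters in the last policy then violates (c), which justifies the closing remark of Section 4.
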